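\documentclass[12pt,oneside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Feedback stabilization of the Ginzburg-Landau equation]{A short proof of finite-parameter feedback stabilization for the complex Ginzburg-Landau equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give short proofs of the stabilization theorems of Kalantarova and Özsarı for sufficiently smooth solutions of the complex Ginzburg-Landau equation, under their conditions on the gain and on the number of controllers. The feedback uses Fourier modes on a bounded domain of $\mathbb{R}^n$, or volume elements or nodal values on an interval. The main point is the exponential $H^1$-decay under Fourier feedback for powers $0<p\le 4/n$. We derive it from the two energy identities and a single first-order Gagliardo-Nirenberg inequality. The argument needs no elliptic regularity and no distinction of cases, and it removes the smallness assumption on the data at $p=4/n$.
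\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
This paper concerns the complex Ginzburg-Landau equation (CGLE) with an interior feedback,
\begin{equation}\label{CGLE}
u_t-(\lambda+i\alpha)\Delta u+(\kappa+i\beta)|u|^pu-\gamma u=-\mu\,\mathcal{C}u,\quad x\in\Omega,\ t>0,
\end{equation}
and initial state $u(0)=u_0$. Here $\Omega\subset\mathbb{R}^n$ is bounded, $\lambda,\kappa,\gamma,\mu,p>0$, $\alpha,\beta\in\mathbb{R}$, and $\mathcal{C}$ is a linear operator of finite rank. The free equation describes the amplitude of waves near the onset of an instability \cite{AK}. Its zero solution is unstable when $\gamma$ is large, and the purpose of the feedback is to make every solution decay.

The long-time dynamics of the CGLE is finite dimensional \cite{GH}. Azouani and Titi \cite{AT} turned this feature of dissipative equations into a method of control, taking the Chafee-Infante equation as their model; see \cite{LT} for computations. Kalantarova and Özsarı \cite{KO} applied the method to \eqref{CGLE}. They proved exponential decay in $L^2$ for three choices of $\mathcal{C}$, and exponential decay in $H^1$ when $\mathcal{C}$ is a Fourier projection and either $p<4/n$, or $p=4/n$ and $u_0$ is small in $L^2$. Finite dimensional controllers acting from the boundary were designed more recently in \cite{KOY} and \cite{MOY}.

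The difficult part of \cite{KO} is the $H^1$ theorem. Its proof bounds $\int|u|^p|\nabla u|^2$ through the elliptic estimate $\|u\|_{H^2}\le C\|\Delta u\|_{L^2}$ and two second-order interpolation inequalities. It then inserts the $L^2$ decay rate, applies Young's inequality with exponents that degenerate at $p=4/n$, and treats that endpoint separately. The terms containing $\kappa$ are discarded in both energy identities.

We keep these two terms. With $w=|u|^{1+p/2}$, the first controls $\|w\|_{L^2}^2$ and the second controls $\|\nabla w\|_{L^2}^2$. The whole nonlinear estimate can therefore be made on the scalar function $w\in H_0^1(\Omega)$, where one first-order inequality is enough. Second derivatives of $u$ enter only through $\Delta u$, so the elliptic theory is not needed, and neither is any regularity of $\partial\Omega$.

Several ingredients are known. Applying a Sobolev-type inequality to a power of the solution is Moser's device \cite{Mo}. The free CGLE is known to be globally solvable for large data at $p=4/n$; see \cite{DGL} for the periodic problem and \cite{OY10} for smooth domains. The work of Okazawa and Yokota \cite{OY10} is the closest to ours, and the use of $\int|u|^{p+2}$ as an integrable weight in Gronwall's lemma should be credited to it. What we contribute is the first-order estimate \eqref{key} and the short stabilization proof to which it leads.

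More precisely, the paper contains the following.
\begin{enumerate}
\item $L^2$-stabilization on an interval by volume elements, for $\mu>\gamma$ and a fine enough mesh (Theorem \ref{vol}).
\item Stabilization by sufficiently many Fourier modes with $\mu\ge\gamma$: in $L^2$ for all $p>0$ (Theorem \ref{L2}), and in $H^1$ for $p\le4/n$ and data of any size (Theorem \ref{H1}, the main result).
\item The supplementary steering estimates of \cite{KO}, under the condition $|p\beta|\le2\kappa\sqrt{p+1}$, which corrects the one printed there (Theorem \ref{steer}).
\item $L^2$-stabilization on an interval by nodal values, for $\mu>2\gamma$ and a fine enough mesh (Theorem \ref{nodal}).
\end{enumerate}
Theorems \ref{vol}, \ref{L2}, \ref{H1} and \ref{nodal} imply Theorems 2.1, 3.1, 3.2 and 5.1 of \cite{KO}, respectively. No lemma of \cite{KO} or \cite{AT} is used.

\begin{rem}[\emph{Notation and solutions}]\label{sol}
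We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. As in \cite{KO}, we estimate solutions which are assumed to exist and to be sufficiently smooth. For the $L^2$-stabilization theorems we only need that $\|u\|^2$ is locally absolutely continuous and that, for almost every $t$, testing \eqref{CGLE} with $u$ gives
\begin{equation}\label{energy}
\frac12\frac{d}{dt}\|u\|^2+\lambda\|\nabla u\|^2-\gamma\|u\|^2+\mu\re\langle\mathcal{C}u,u\rangle+\kappa\int_\Omega|u|^{p+2}dx=0.
\end{equation}
In Theorem \ref{H1} it suffices that $u\in H^1(0,T;L^2)\cap L^2(0,T;D(A))$ for all $T>0$, where $A=-\Delta$ and $D(A)=\{\varphi\in H^1_0(\Omega):\Delta\varphi\in L^2(\Omega)\}$. Then $\|\nabla u\|^2$ is locally absolutely continuous with derivative $2\re(u_t,Au)$, and the equation gives $|u|^pu\in L^2(\Omega)$ for almost every $t$.
\end{rem}

\section{$L^2$-stabilization with finite volume elements}
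In this section, $\Omega=(0,L)$ carries homogeneous Neumann conditions. Put $h=L/N$ and $J_k=[(k-1)h,kh)$, and let
\begin{equation}\label{Cvol}
\mathcal{C}u=\sum_{k=1}^N\Big(\frac1h\int_{J_k}u\,dx\Big)\chi_{J_k}.
\end{equation}

\begin{thm}\label{vol}
Let $u$ be a sufficiently smooth solution of \eqref{CGLE}, \eqref{Cvol}, and suppose that $\mu h^2\le\pi^2\lambda$. Then
$$\|u(t)\|^2\le e^{-2(\mu-\gamma)t}\|u_0\|^2,\quad t\ge0.$$
\end{thm}
\begin{proof}
We use the orthogonality argument of \cite[Section 2]{AT}. The operator $\mathcal{C}$ is an orthogonal projection, and expanding $u$ in cosines on each $J_k$ shows that $\|u-\mathcal{C}u\|\le(h/\pi)\|u_x\|$. Hence
$$\mu(\mathcal{C}u,u)=\mu\|u\|^2-\mu\|u-\mathcal{C}u\|^2\ge\mu\|u\|^2-\lambda\|u_x\|^2,$$
and \eqref{energy} gives $\frac{d}{dt}\|u\|^2+2(\mu-\gamma)\|u\|^2\le0$.
\end{proof}

\begin{rem}
The hypothesis of \cite[Theorem 2.1]{KO} implies $\mu h^2<4\lambda$ and $\mu>4\gamma$. The rate obtained there, $\frac\mu2-2\gamma-\frac{\mu}{2N^2}$, is smaller than $2(\mu-\gamma)$.
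\end{rem}

\section{Stabilization with finitely many Fourier modes}\label{secF}
In this section, $\Omega\subset\mathbb{R}^n$ is any bounded open set with homogeneous Dirichlet conditions. Let $(e_k)$ be an orthonormal basis of eigenfunctions of $A$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. We take
\begin{equation}\label{CF}
\mathcal{C}u=\sum_{k=1}^N(u,e_k)e_k,\qquad\mu\ge\gamma,\qquad\lambda_{N+1}>\frac\gamma\lambda,
\end{equation}
and we set $\sigma=\lambda-\gamma\lambda_{N+1}^{-1}>0$ and $\omega=2\sigma\lambda_1$.

\begin{thm}[$L^2$-decay]\label{L2}
Every sufficiently smooth solution of \eqref{CGLE}, \eqref{CF} satisfies
$$\|u(t)\|^2\le e^{-\omega t}\|u_0\|^2,\quad t\ge0.$$
\end{thm}

\begin{thm}[$H^1$-decay]\label{H1}
Let $0<p\le4/n$ and $0<\delta<\omega$. There is a constant $K$, independent of the data, such that every sufficiently smooth solution of \eqref{CGLE}, \eqref{CF} satisfies
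$$\|\nabla u(t)\|^2\le e^{K\|u_0\|^{p+2}}\,e^{-\delta t}\,\|\nabla u_0\|^2,\quad t\ge0.$$
\end{thm}

\subsection{Proof of $L^2$-stabilization}
With $f(u)=|u|^pu$ and $B=\lambda A-\gamma+\mu\mathcal{C}$, the equation reads
\begin{equation}\label{abs}
u_t+Bu+i\alpha Au+(\kappa+i\beta)f(u)=0.
\end{equation}
We have $Be_k=b_ke_k$, where $b_k=\lambda\lambda_k+\mu-\gamma$ for $k\le N$ and $b_k=\lambda\lambda_k-\gamma$ for $k>N$. In both cases \eqref{CF} gives
\begin{equation}\label{gap}
b_k\ge\sigma\lambda_k.
\end{equation}
Writing $F(t)=\int_\Omega|u|^{p+2}dx$, we deduce from \eqref{energy} that
$$\frac{d}{dt}\|u\|^2+\omega\|u\|^2+2\kappa F\le0.$$
This proves Theorem \ref{L2}, and it also shows that
\begin{equation}\label{budget}
\|u(t)\|\le\|u_0\|,\qquad\int_0^\infty F\,dt\le\frac{\|u_0\|^2}{2\kappa}.
\end{equation}

\subsection{Proof of $H^1$-stabilization}
The only interpolation result we use is the classical inequality \cite{Ni}
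\begin{equation}\label{GN0}
\int_{\mathbb{R}^n}|\varphi|^{2+4/n}dx\le C_n\|\varphi\|^{4/n}\|\nabla\varphi\|^2,\quad\varphi\in H^1(\mathbb{R}^n).
\end{equation}
Normalizing $\|\varphi\|=1$ and using $|\varphi|^{p+2}\le|\varphi|^2+|\varphi|^{2+4/n}$, we obtain, with $S=\lambda_1^{-1}+C_n$,
\begin{equation}\label{GN}
\int_\Omega|\varphi|^{p+2}dx\le S\|\varphi\|^p\|\nabla\varphi\|^2,\quad\varphi\in H_0^1(\Omega).
\end{equation}

Put $y=\|\nabla u\|^2$ and $w=|u|^{1+p/2}$, so that $\|w\|^2=F$. Since $|\nabla u|\ge|\nabla|u||$,
\begin{equation}\label{point}
\re\big(\nabla f(u)\cdot\nabla\bar u\big)=|u|^p\big(|\nabla u|^2+p|\nabla|u||^2\big)\ge c|\nabla w|^2,\qquad c=\frac{4(p+1)}{(p+2)^2}.
\end{equation}
Integration by parts gives $\re(f(u),Au)\ge c\|\nabla w\|^2$; see Remark \ref{trunc} for its justification at low regularity. Testing \eqref{abs} with $Au$ and using \eqref{gap}, we get
$$\frac12y'+\sigma\|Au\|^2+\kappa c\|\nabla w\|^2\le|\beta|\,\|f(u)\|\,\|Au\|\le\epsilon\|Au\|^2+\frac{\beta^2}{4\epsilon}\|f(u)\|^2.$$
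Choose $\epsilon=(\omega-\delta)/(2\lambda_1)$ and set $M=\beta^2/(2\epsilon)$. As $\|Au\|^2\ge\lambda_1y$,
\begin{equation}\label{second}
y'+\delta y+2\kappa c\|\nabla w\|^2\le M\int_\Omega|u|^{2p+2}dx.
\end{equation}

Let $R>0$ and suppose that $F>0$. According as $|u|^p\le RF$ or $|u|^p>RF$, the quantity $|u|^{2p+2}$ is bounded by the first or the second term on the right of
$$|u|^{2p+2}\le RF\,|u|^{p+2}+(RF)^{-p/2}\,w^{p+2},$$
because $w^{p+2}=|u|^{2p+2}(|u|^p)^{p/2}$. We integrate and apply \eqref{GN} to $w$. The factor $\|w\|^p=F^{p/2}$ cancels, which leaves
\begin{equation}\label{key}
\int_\Omega|u|^{2p+2}dx\le RF^2+SR^{-p/2}\|\nabla w\|^2.
\end{equation}
This is trivially true also when $F=0$.

Fix $R$ so large that $MSR^{-p/2}\le2\kappa c$. Then \eqref{second} and \eqref{key}, followed by \eqref{GN} for $u$ and the bound $\|u\|\le\|u_0\|$, give
\begin{equation}\label{final}
y'+\delta y\le MRF^2\le MRS\|u_0\|^p\,F\,y.
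\end{equation}
Gronwall's lemma and \eqref{budget} prove Theorem \ref{H1}, with $K=MRS/(2\kappa)$.\qed

\begin{rem}[\emph{The integration by parts}]\label{trunc}
Assume only that $u\in D(A)$ and $f(u)\in L^2$, as in Remark \ref{sol}. Let $r_m=\min\{|u|,m\}$. The functions $f_m=r_m^pu$ and $w_m=r_m^{p/2}|u|$ lie in $H_0^1$, and they satisfy $\re(\nabla f_m\cdot\nabla\bar u)\ge c|\nabla w_m|^2$ almost everywhere. This is \eqref{point} where $|u|<m$, and it follows from $c\le1$ elsewhere. Thus $c\|\nabla w_m\|^2\le\re(f_m,Au)$. By dominated convergence, $f_m\to f(u)$ and $w_m\to w$ in $L^2$. Weak compactness then gives $w\in H_0^1$ and $c\|\nabla w\|^2\le\re(f(u),Au)$.
\end{rem}

The next two remarks are refinements, which the theorems do not need.

\begin{rem}[\emph{The constant}]
As in \cite{KO}, the constant in front of $e^{-\delta t}$ depends on $\|u_0\|$. If $a=np/4<1$, it can be taken of polynomial growth. Indeed, Hölder's inequality and \eqref{GN0} give $F\le C_n^a\|u\|^{p+2-2a}y^a$. Use this for one factor $F$ in \eqref{final}, and note that $e^{\delta t}\|u\|^2\le y(0)/\lambda_1$. Then $Y=e^{\delta t}y$ satisfies $Y'\le K_1\|u_0\|^py(0)^{1-a}FY^a$, and \eqref{budget} yields $Y\le(1+K_2\|u_0\|^{p+2})^{1/(1-a)}y(0)$, with $K_1,K_2$ independent of the data.
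\end{rem}

\begin{rem}[\emph{The rate}]
One can reach the decay rate $2\rho$ of the linearized problem, where $\rho=\min_kb_k\ge\omega/2$. First, \eqref{energy} gives $\|u\|\le e^{-\rho t}\|u_0\|$. Next, for $0<\theta\le1$ we have $(Bu,Au)\ge(1-\theta)\rho y+\theta\sigma\|Au\|^2$. Taking $\epsilon=\theta\sigma$ and $R$ proportional to $\theta^{-2/p}$ in the proof, we find
$$y'+2(1-\theta)\rho y\le K_3\,\theta^{-1-2/p}\|u\|^pFy,$$
with $K_3$ independent of $\theta$ and of the data. At time $t$, choose $\theta=e^{-p^2\rho t/(p+2)}$. The right side is then at most $K_3\|u_0\|^pFy$, so that
$$y(t)\le\exp\Big(\frac{2(p+2)}{p^2}+\frac{K_3}{2\kappa}\|u_0\|^{p+2}\Big)e^{-2\rho t}y(0).$$
\end{rem}

\section{Steering solutions}
In this section we record, for completeness, the two steering results of \cite{KO} in a single statement. The argument is essentially theirs. We keep the setting of Section \ref{secF}, but allow any $p>-1$. Let $v$ solve \eqref{CGLE} with zero right-hand side and with some $\tilde\gamma\in\mathbb{R}$ in place of $\gamma$. Let $u$ solve \eqref{CGLE} with right-hand side $-\mu\mathcal{C}(u-v)$. Put $\tilde\omega=2(\tilde\gamma-\gamma\lambda_1\lambda_{N+1}^{-1})$.

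\begin{thm}[Steering]\label{steer}
Assume \eqref{CF} and $|p\beta|\le2\kappa\sqrt{p+1}$, and let $u$ and $v$ be sufficiently smooth. Then $z=u-v$ satisfies, for all $\epsilon>0$ and $t\ge0$,
$$\|z(t)\|^2\le e^{-(\omega-\epsilon)t}\Big(\|z(0)\|^2+\frac{|\gamma-\tilde\gamma|^2}{\epsilon}\|v(0)\|^2\int_0^te^{(\tilde\omega-\epsilon)s}ds\Big).$$
In particular, $\|z(t)\|^2\le e^{-\omega t}\|z(0)\|^2$ if $\tilde\gamma=\gamma$, and both $u$ and $v$ decay exponentially in $L^2$ if $\tilde\gamma<\lambda\lambda_1$.
\end{thm}
\begin{proof}
For $\zeta\ne0$ and $\xi=(a+ib)\zeta/|\zeta|$ with $a,b\in\mathbb{R}$, the real derivative of $f$ satisfies
$$\re\big[(\kappa+i\beta)\,(Df(\zeta)\xi)\,\bar\xi\,\big]=|\zeta|^p\big(\kappa(p+1)a^2+p\beta ab+\kappa b^2\big)\ge0.$$
Integrating along segments that avoid $0$, and using the continuity of $f$, we obtain the known inequality $\re[(\kappa+i\beta)(f(u)-f(v))\bar z]\ge0$ (cf.\ \cite{OY02}). Now test
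$$z_t+Bz+i\alpha Az+(\kappa+i\beta)(f(u)-f(v))=(\gamma-\tilde\gamma)v$$
with $z$. By \eqref{gap} and Young's inequality,
$$\frac{d}{dt}\|z\|^2+(\omega-\epsilon)\|z\|^2\le\epsilon^{-1}|\gamma-\tilde\gamma|^2\|v\|^2.$$
The identity \eqref{energy} for $v$ gives $\|v(t)\|^2\le e^{2(\tilde\gamma-\lambda\lambda_1)t}\|v(0)\|^2$, and integration proves the estimate. For the last two assertions, let $\epsilon\to0$ or fix $\epsilon<\omega$, respectively.
\end{proof}

\begin{rem}
With $C_p=|p|/(2\sqrt{p+1})$, our condition reads $\kappa\ge C_p|\beta|$, and it is exactly the condition for the quadratic form above to be nonnegative. Theorems 4.1 and 4.2 of \cite{KO} are printed with $\kappa\ge C_p^{-1}|\beta|$, although their proofs require $\kappa\ge C_p|\beta|$. The printed condition implies ours when $|p-2|\le2\sqrt2$. We make no claim under the printed condition for other $p$.
\end{rem}

\section{$L^2$-stabilization with nodal observables}
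In this section, $\Omega=(0,L)$ carries homogeneous Dirichlet conditions, so that $\lambda_1=\pi^2/L^2$. With $h$ and $J_k$ as before, we observe the solution at points $x_k'\in J_k$ and act at points $x_k\in J_k$:
\begin{equation}\label{Cnod}
\mathcal{C}u=h\sum_{k=1}^Nu(x_k')\,\delta(x-x_k).
\end{equation}

\begin{thm}\label{nodal}
Let $u$ be a solution of \eqref{CGLE}, \eqref{Cnod} in the sense of Remark \ref{sol}, and suppose that $\mu h^2\le\lambda$. Then
$$\|u(t)\|\le e^{-\left[\lambda_1(\lambda-\mu h^2)+\frac\mu2-\gamma\right]t}\|u_0\|,\quad t\ge0.$$
\end{thm}
\begin{proof}
All complex numbers $a,b,\zeta$ satisfy
$$2\re(a\bar b)=|\zeta|^2+|a+b-\zeta|^2-|a-\zeta|^2-|b-\zeta|^2.$$
Take $a=u(x_k')$, $b=u(x_k)$ and $\zeta=u(x)$ with $x\in J_k$. Each of the last two squares is at most $h\int_{J_k}|u_x|^2$. Integrating over $J_k$ and summing over $k$, we get
$$\re\langle\mathcal{C}u,u\rangle\ge\tfrac12\|u\|^2-h^2\|u_x\|^2.$$
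Insert this in \eqref{energy} and use $\|u_x\|^2\ge\lambda_1\|u\|^2$.
\end{proof}

This contains \cite[Theorem 5.1]{KO}, where $\mu/4$ stands in place of $\mu/2$.

\end{document}
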